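# Nonlinear Canonical Analysis with an Inexact Sieve: the Value of Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the leading nonlinear canonical correlations of a stationary Markov process from $N$ observations, without smoothness conditions. These correlations are separated from each other and from the rest of the spectrum by known gaps. A given finite dimensional sieve approximates their canonical variates within a known error $\delta$. Without reversibility, the minimax rate is $N^{-1/2}+\delta^2$. For reversible processes with positive leading eigenvalues, we attain $N^{-1/2}\max(1,\delta^2\sqrt N)^{1-\omega}$, where $\omega\in(0,1)$ is a ratio of elliptic integrals. This rate is optimal up to a constant when $\delta=O(1/\log N)$, and up to a factor $\log^2N$ otherwise. If, in addition, $\delta$ is fixed and the joint density is bounded relative to the product of its marginals, the optimal rate for a correlation $\lambda$ is $N^{-1/2}\lambda^{-(1+o(1))\log N/\log\log N}$. The lower bounds require the model to contain one regular reference process.

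Keywords: Nonlinear Canonical Analysis, Reversibility, Sieve, Minimax Rate, Harmonic Measure.

Classification JEL: C13, C14, C22.

## 1 Introduction

The canonical decomposition of a bivariate distribution goes back to [7, Lancaster (1958)]. Its kernel estimation for time series is studied by [3, Darolles-Florens-Gouriéroux (1998)]. Under smoothness conditions, these authors obtain the rate $N^{-1/2}$ for the canonical correlations, and they find that imposing reversibility leaves the asymptotic variance unchanged. They also show by simulation that a sieve which misses the first canonical variate gives a biased correlation. In this paper, we ask how much precision survives when smoothness is dropped and only such an inexact sieve is available. Reversibility then becomes decisive. With a fixed sieve error, no estimator is uniformly consistent without it, whereas with it there is a polynomial rate, whose exponent we determine.

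The closest work concerns the eigenvalues of reversible operators in molecular dynamics. A bias of order $\delta^2$ for a sieve error $\delta$ is established by [4, Djurdjevac-Sarich-Schütte (2012)]. The trade-off between this bias and the sampling error at long lags is analysed by [11, Prinz-Chodera-Noé (2012)] and [15, Webber et al. (2020)], and several lags are combined by [8, Lorpaiboon et al. (2020)]. Matrix pencils and Lanczos polynomials serve the same purpose in lattice field theory (see [9, Lüscher-Wolff (1990)], [14, Wagman (2024)]). Lower bounds are known for smooth diffusions (see [5, Gobet-Hoffmann-Reiß (2004)]) and for finite state spaces (see [6, Hsu et al. (2017)]). To our knowledge, the optimal rate with an inexact sieve has not been determined.

Measuring difficulty by the accuracy of a pilot approximation follows [2, Balakrishnan-Kennedy-Wasserman (2023)]. For the functionals of independent data which they consider, the second order pilot error cannot be removed. The role of harmonic measure in unstable analytic continuation is classical (see [13, Trefethen (2020)]), and complex analysis is used to compute minimax exponents by [10, Polyanskiy-Wu (2019)].

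In section 2, we describe the model and construct a filter for the autocovariances. Section 3 contains the estimators, their rates and the lower bounds. Gaussian processes are considered in section 4. The longer proofs are gathered in the appendices.

## 2 Canonical Analysis on a Sieve

### 2.1 The framework

Let $(X_t)$ be a stationary Markov process on $\mathcal X=[0,1]^d$, with marginal distribution $\pi$. The operator $T\varphi(x)=E[\varphi(X_1)\mid X_0=x]$ acts on the zero-mean functions of $L^2(\pi)$ and is assumed compact. Its singular values $\lambda_1\ge\lambda_2\ge\dots$ are the canonical correlations. The current and lagged variates satisfy $T\varphi_i=\lambda_i\psi_i$ and $T^*\psi_i=\lambda_i\varphi_i$. When it exists, the density $f$ of $(X_0,X_1)$ with respect to $\pi\otimes\pi$ is called the dependence ratio.

We fix integers $p\le m$, constants $\rho,\kappa,\delta_0\in(0,1)$ and $K\geq1$, and a known function $g:\mathcal X\to\mathbf R^m$. The number $\delta\in(0,\delta_0]$ may depend on the sample size.

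**Assumption A.1 :** *With $\lambda_0=1$, we have $\lambda_{i-1}-\lambda_i\ge\kappa$ for $1\le i\le p$, $\lambda_p\ge\rho+\kappa$, and $\lambda_{p+1}\le\rho$.*

The sieve is the span of the centered components of $g$, and $\Pi$ is the orthogonal projection on it. The sieve error is the largest value of $\|v-\Pi v\|$ over the unit vectors $v$ of $\operatorname{span}(\varphi_1,\dots,\varphi_p)$ and of $\operatorname{span}(\psi_1,\dots,\psi_p)$.

**Assumption A.2 :** *$E|g(X_0)|^4\le K$, the eigenvalues of the covariance matrix of $g(X_0)$ are at least $1/K$, and the sieve error is at most $\delta$.*

Finally, we fix $a\in[-\rho,0]$ and put $\mathcal I=[a,\rho]$.

**Assumption A.3 :** *The process is reversible, $\varphi_i=\psi_i$ for $i\le p$, and the other eigenvalues of $T$ belong to $\mathcal I$.*

For $a=-\rho$, the last condition follows from A.1. The value $a=0$ is suitable for discrete observations of a reversible continuous time process.

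We denote by $\mathcal M(\delta)$ the class defined by A.1-A.2, and by $\mathcal R(\delta)$ the class defined by A.1-A.3. The positive constants $c,C$ may change from line to line. They depend on the fixed quantities, but not on $N$ or $\delta$.

### 2.2 Filtering a reversible process

Let $\Gamma(\ell)=\operatorname{Cov}(g(X_0),g(X_\ell))$. For a real power series $F(z)=\sum_\ell\alpha_\ell z^\ell$ with radius of convergence larger than one, we put $\Gamma[F]=\sum_\ell\alpha_\ell\Gamma(\ell)$.

Let $B$ be the $m\times p$ matrix of covariances between $g$ and $\varphi_1,\dots,\varphi_p$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $W=\Gamma(0)-BB'$. Under A.3, the spectral theorem gives:

$$\Gamma[F]=BF(\Lambda)B'+W[F],\qquad |v'W[F]w|\le\sup_{\mathcal I}|F|\;|W^{1/2}v|\,|W^{1/2}w|.\tag{2.1}$$

Thus the bias is governed by the size of $F$ on $\mathcal I$. The sampling error is governed by $\sum\alpha_\ell^2$, that is, by the size of $F$ on the unit circle. We need a function which is as large as possible at $\lambda_i$ under these two constraints.

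### 2.3 Construction of the filter

Let us introduce:

$$Q(x)=(x-a)(x-\rho)(1-ax)(1-\rho x),\qquad G(z)=\int_\rho^z\frac{dx}{\sqrt{Q(x)}},\qquad H=\int_a^\rho\frac{dx}{\sqrt{|Q(x)|}}.$$

The exponent in our rates is:

$$\omega(\lambda)=\frac{G(\lambda)}{G(1)},\qquad\rho<\lambda<1.\tag{2.2}$$

The map $G$ is the one used in Zolotarev's approximation problems (see [1, Akhiezer (1990)]). By the Schwarz-Christoffel formula, it sends the upper half plane conformally onto a rectangle of height $H$, and $\mathcal I$ onto its left side $[0,iH]$. Since $Q(1/x)=Q(x)/x^4$, we have $G(1/\bar z)=2G(1)-\overline{G(z)}$. Hence the width is $2G(1)$, and the unit semicircle is sent onto the vertical midline.

We put:

$$q=e^{-\pi G(1)/H},\qquad\Phi=q\,e^{\pi G/H},\qquad\omega=\operatorname{Re}G/G(1).$$

By reflection, $\Phi$ is holomorphic on $\{|z|<1/\rho\}\setminus\mathcal I$. On this set, $|\Phi|=q^{1-\omega}$, $0<\omega<2$, and $\omega-1$ has the sign of $|z|-1$. Inside the unit disc slit along $\mathcal I$, $\omega$ is the harmonic measure of the unit circle.

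**Proposition 2.1 :** *For $n\geq1$, the function $F_n=\Phi^n+q^{2n}\Phi^{-n}$ extends holomorphically to $|z|<1/\rho$, with real coefficients. Moreover:*

*i) $|F_n|\le2q^n$ on $\mathcal I$;*

*ii) outside $\mathcal I$, $(1-q^{2n\omega})\,q^{n(1-\omega)}\le|F_n|\le2q^{n(1-\omega)}$, and $F_n\ge q^{n(1-\omega)}$ on $(\rho,1)$;*

*iii) $F_n$ has exactly $n$ zeros $x_1,\dots,x_n$, they belong to $(a,\rho)$, and $|F_n'(x_j)|\ge c\,nq^n$.*

**Proof.** On the two sides of $\mathcal I$, the boundary values of $\Phi$ are $qe^{\pm i\theta(x)}$, where $\theta(x)=\pi H^{-1}\int_x^\rho|Q|^{-1/2}$. Therefore $F_n$ is continuous across $\mathcal I$, with value $2q^n\cos n\theta$, and it is holomorphic by Morera's theorem. This gives i).

The ratio of the two terms of $F_n$ has modulus $q^{2n\omega}$, and both terms are positive on $(\rho,1)$. This gives ii) and excludes zeros outside $\mathcal I$. Finally, $\theta$ decreases from $\pi$ to $0$ with $|\theta'|\ge c$, which gives iii). ■

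## 3 Statistical Inference

### 3.1 The estimators

We observe $X_1,\dots,X_N$. With $\bar g$ the sample mean of $g$, let:

$$\hat\Gamma(\ell)=\frac1N\sum_{t=1}^{N-\ell}(g(X_t)-\bar g)(g(X_{t+\ell})-\bar g)'.$$

The unconstrained estimator $\hat\lambda_i$ is the usual one, the $i$-th singular value of $\hat\Gamma(0)^{-1/2}\hat\Gamma(1)\hat\Gamma(0)^{-1/2}$.

For the constrained estimator, let $\hat\Gamma[F]$ be the symmetric part of $\sum_{\ell\le\log^2N}\alpha_\ell\hat\Gamma(\ell)$. Let $n$ be the smallest integer such that:

$$n\ge n_0,\qquad\delta^2q^n\le N^{-1/2},\tag{3.1}$$

where $n_0$ is a large constant. We proceed in two steps.

1. Form the $m\times p$ matrix $V$ of the $p$ leading eigenvectors of $\hat\Gamma[F_n]$ relative to $\hat\Gamma(0)$, normalized by $V'\hat\Gamma(0)V=I$.
2. Define $\hat\lambda_1^R\ge\dots\ge\hat\lambda_p^R$ as the roots of
$$\det\big(V'\hat\Gamma[zF_n]V-\lambda\,V'\hat\Gamma[F_n]V\big)=0.$$

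An estimator is set to zero if a matrix that it needs to invert, $\hat\Gamma(0)$ or $V'\hat\Gamma[F_n]V$, is not positive definite. The same filter serves for all $p$ correlations.

### 3.2 Rates of convergence

Let us define:

$$r_N(\lambda,\delta)=N^{-1/2}\max\big(1,\delta^2\sqrt N\big)^{1-\omega(\lambda)}.\tag{3.2}$$

**Theorem 3.1 :** *For $N$ large enough, and for all $\delta\in(0,\delta_0]$, $i\le p$ and $t>0$:*

*i) every process of $\mathcal M(\delta)$ satisfies*
$$P\big(|\hat\lambda_i-\lambda_i|>3\delta^2+tN^{-1/2}\big)\le C(t^{-2}+N^{-1});$$

*ii) every process of $\mathcal R(\delta)$ satisfies*
$$P\big(|\hat\lambda_i^R-\lambda_i|>t\,r_N(\lambda_i,\delta)\big)\le C\big(t^{-2}+N^{-\omega(\rho+\kappa)}\big).$$

**Proof.** See Appendices B.1 and B.2. ■

### 3.3 Lower bounds

A lower bound requires some room in the model. We obtain it from a fixed reference process, on which the constants may now depend.

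**Assumption A.4 :** *There is a reference process in $\mathcal R(\delta/2)$ for which the inequalities involving $\kappa$ are strict, the marginal distribution has no atoms, and the dependence ratio $f^0$ is bounded and bounded away from zero.*

When the sieve contains the first $p$ variates of the reference, this holds for all $\delta$ at once. For instance, take $p=m=1$, $\pi$ uniform, $g=\pm1$ on the two halves of the cube, and $f^0(x,x')=1+\lambda g(x)g(x')$ with $\rho+\kappa<\lambda<1-\kappa$.

**Theorem 3.2 :** *Under assumption A.4, for $N$ large enough, for every $i\le p$ and every estimator $\tilde\lambda$ based on $X_1,\dots,X_N$:*

*i)* $\displaystyle\sup_{\mathcal M(\delta)}P\Big(|\tilde\lambda-\lambda_i|\ge c\,(N^{-1/2}+\delta^2)\Big)\ge\frac14;$

*ii)* $\displaystyle\sup_{\mathcal R(\delta)}P\Big(|\tilde\lambda-\lambda_i|\ge\frac{c\;r_N(\lambda_i,\delta)}{(1+\delta\log N)^2}\Big)\ge\frac14.$

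*Both bounds remain valid if the marginal distribution is known. The first remains valid if the dependence ratio is bounded by a fixed $L>\sup f^0$.*

**Proof.** See Appendices C.1 and C.4. ■

These bounds cover all functions of the complete observations. The estimator is free to use other transformations of the data, higher moments or kernel smoothing.

### 3.4 Bounded dependence ratio

The processes used for Theorem 3.2 ii) have up to about $\log N$ eigenvalues spread over $\mathcal I$. A uniform bound on the dependence ratio prevents this, and the rate changes again.

Let $a=-\rho$, and let $\mathcal B(\delta)$ consist of the processes of $\mathcal R(\delta)$ with $f\le L$, where $L$ is known. We put $k_N=\log N/\log\log N$.

**Theorem 3.3 :** *Let $\delta\in(0,\delta_0]$ and $\varepsilon>0$ be fixed, and let $i\le p$.*

*i) There is an estimator $\hat\lambda_i^B$, not depending on $\varepsilon$, such that:*
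$$\sup_{\mathcal B(\delta)}P\Big(|\hat\lambda_i^B-\lambda_i|>N^{-1/2}\lambda_i^{-(1+\varepsilon)k_N}\Big)\to0.$$

*ii) Under assumption A.4 with $\sup f^0<L$, and for $N$ large enough, every estimator satisfies:*
$$\sup_{\mathcal B(\delta)}P\Big(|\tilde\lambda-\lambda_i|\ge N^{-1/2}\lambda_i^{-(1-\varepsilon)k_N}\Big)\ge\frac14.$$

**Proof.** See Appendices B.3 and C.5. ■

Hence the parametric rate is missed, but only by an explicit factor $N^{o(1)}$, in every dimension and without smoothness.

### 3.5 The gain from reversibility

For $\delta\le N^{-1/4}$, the optimal rate is $N^{-1/2}$ with or without reversibility. For larger $\delta$, the unconstrained error is of order $\delta^2$. Reversibility replaces it by the geometric mean $(\delta^2)^{1-\omega}(N^{-1/2})^{\omega}$. Table 3.1 summarizes the case of a fixed sieve error.

| | no bound on $f$ | $f\le L$ |
|---|---|---|
| Markov | no uniform consistency | no uniform consistency |
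| reversible Markov | $N^{-\omega(\lambda_i)/2}$, up to $\log^2N$ | $N^{-1/2}\lambda_i^{-(1+o(1))k_N}$ |

Table 3.1: Optimal rates for fixed $\delta$, under A.4 with $a=-\rho$ and $L>\sup f^0$

**Remark 3.1 :** Comparing the autocovariances at two long consecutive lags corresponds to the filter $z^n$. The proof of Theorem 3.1 applies to it with $q=\rho$, and with $\omega$ replaced by $\omega_0(z)=\log(|z|/\rho)/\log(1/\rho)$. The maximum principle on the annulus $\rho<|z|<1$ gives $\omega_0<\omega$. As $\lambda$ decreases to $\rho$, $\omega_0(\lambda)$ is of order $\lambda-\rho$, whereas $\omega(\lambda)$ is of order $\sqrt{\lambda-\rho}$.

**Remark 3.2 :** The gain requires a trajectory. If $a<0$ and we observe $N$ independent copies of $(X_0,X_1)$, the bound of Theorem 3.2 i) also holds on $\mathcal R(\delta)$ (see the end of Appendix C.3).

## 4 Applications

### 4.1 Gaussian processes

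In the following case the logarithmic factor of Theorem 3.2 disappears, so that $r_N$ is the exact order for all $\delta$.

**Theorem 4.1 :** *Let $d\ge2$, $p=m=1$, $K\ge3$ and $\rho+\kappa<\min(1-\kappa,\sqrt\rho)$. Let $g(x)$ be the standard normal quantile of the first coordinate of $x$. For $N$ large enough, all $\delta\in(0,\delta_0]$ and every estimator:*
$$\sup_{\mathcal R(\delta)}P\big(|\tilde\lambda-\lambda_1|\ge c\,r_N(\lambda_1,\delta)\big)\ge\frac14.$$
*The supremum may be restricted to processes for which $(g(X_t))$ is gaussian.*

**Proof.** See Appendix C.6. ■

### 4.2 Ornstein-Uhlenbeck process

The upper bounds make no use of the form of the state space. They therefore apply to the design of [3, section 4.1], where $\lambda_i=e^{-0.8i}$ and the sieve consists of the polynomials of degree at most five with no linear term.

This sieve is defined by the vanishing of the derivative at zero. The squared derivatives at zero of the normalized Hermite polynomials of degrees 1, 3 and 5 are $1$, $3/2$ and $15/8$. Hence the squared sieve error of the first variate is $8/35$, and the ordinary sieve estimator is inconsistent.

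Take $p=1$, $a=0$ and $\rho=\lambda_2$. Numerical evaluation of (2.2) gives $\omega(\lambda_1)\simeq0.65$, whereas $\omega_0(\lambda_1)=1/2$. With the same sieve, the rate guaranteed over the class is $N^{-1/4}$ for long lags, and about $N^{-0.33}$ for the filter $F_n$.

## 5 Concluding Remarks

We have determined how much of the error of a sieve can be removed from the estimated canonical correlations. Its order cannot be reduced for a general Markov process. For a reversible process, the reduction is given by a harmonic measure. Our least favorable processes are not smooth, so there is no conflict with results obtained under smoothness conditions.

Two questions are left open. When $\delta\log N\to\infty$, the logarithmic gap in Theorem 3.2 ii) is closed only in the setting of Theorem 4.1. Moreover, our estimators use the constants which define the class, including $\delta$ and $\mathcal I$, and we have not studied adaptation to them.

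## A Sample Autocovariances

**Lemma A.1 :** *On $\mathcal M(\delta)$, for any real coefficients $\alpha_\ell$, $0\le\ell\le N^{1/3}$:*
$$E\Big\|\sum_\ell\alpha_\ell\big(\hat\Gamma(\ell)-\Gamma(\ell)\big)\Big\|^2\le\frac CN\sum_\ell\alpha_\ell^2.$$

**Proof.** Put $\xi_t=g(X_t)-Eg(X_t)$. The centered conditional expectation at horizon $k$, in either time direction, has norm at most $(1-\kappa)^k$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz-Thorin theorem, its norm on $L^4$ is at most $C(1-\kappa)^{k/2}$.

Consider a fourth cumulant of components of $\xi$, and let $k$ be the largest gap between its consecutive dates. If this gap isolates one date, Hölder's inequality bounds the fourth moment by $C(1-\kappa)^{k/2}$. If it separates two pairs, the covariance of the two products is at most $C(1-\kappa)^k$. In both cases, each remaining term of the cumulant contains a covariance across the gap. Thus the cumulant is at most $C(1-\kappa)^{k/2}$. With one date fixed, the second and fourth cumulants are absolutely summable. In particular, $E|\xi_1+\dots+\xi_k|^4\le Ck^2$.

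Let $\tilde\Gamma(\ell)=N^{-1}\sum_{t=1}^N\xi_t\xi_{t+\ell}'$, whose mean is $\Gamma(\ell)$. For a given entry, the covariance of $\tilde\Gamma(\ell)$ and $\tilde\Gamma(k)$ is bounded in modulus by:

$$\frac1N\sum_{u\in\mathbf Z}\Big(\|\Gamma(u)\|\,\|\Gamma(u+k-\ell)\|+\|\Gamma(u+k)\|\,\|\Gamma(u-\ell)\|+|\operatorname{cum}(0,\ell,u,u+k)|\Big).$$

The sum over $k$ is at most $C/N$, so this covariance matrix has norm at most $C/N$. This proves the lemma for $\tilde\Gamma$. Finally, $\hat\Gamma(\ell)-\tilde\Gamma(\ell)$ has $L^2$ norm at most $C(\ell+1)/N$, and the Cauchy-Schwarz inequality concludes. ■

## B Upper Bounds

### B.1 Proof of Theorem 3.1 i)

Let $J_\varphi,J_\psi$ be the isometries from $\mathbf R^p$ given by the first $p$ variates, and let $\Pi^\perp=I-\Pi$. We have:

$$J_\psi^*\Pi T\Pi J_\varphi=\Lambda-J_\psi^*\Pi^\perp J_\psi\Lambda-\Lambda J_\varphi^*\Pi^\perp J_\varphi+J_\psi^*\Pi^\perp T\Pi^\perp J_\varphi.$$

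Each of the last three terms has norm at most $\delta^2$. Hence the $i$-th singular value of $\Pi T\Pi$ belongs to $[\lambda_i-3\delta^2,\lambda_i]$. It is also the $i$-th singular value of $\Gamma(0)^{-1/2}\Gamma(1)\Gamma(0)^{-1/2}$, which is a Lipschitz function of the two matrices on a neighborhood of fixed radius. Lemma A.1 and Chebyshev's inequality give the result. ■

### B.2 Proof of Theorem 3.1 ii)

The estimator is invariant under a change of basis of the sieve. We may thus assume $\Gamma(0)=I$, at the cost of changing the constants. By A.2, the singular values of $B$ then belong to $[\sqrt{1-\delta^2},1]$. Hence $\|W\|\le1$, and $|W^{1/2}v|\le\delta|v|$ on the range of $B$.

***i) Sampling error.*** Let $\eta$ be the sum of $N^{-1/2}$ and of the norms of the errors of $\hat\Gamma(0)$, $\hat\Gamma[F_n]$ and $\hat\Gamma[zF_n]$. By Proposition 2.1, Parseval's identity and Cauchy's inequality, the coefficients of $F_n$ satisfy $\sum\alpha_\ell^2\le4$ and $|\alpha_\ell|\le2q^{-n}\rho^\ell$. Moreover, (3.1) gives:

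$$q^{-n}\le C\max(1,\delta^2\sqrt N).\tag{B.1}$$

The truncation at $\log^2N$ therefore costs $O(1/N)$, and Lemma A.1 yields $E\eta^2\le C/N$.

Put $\omega_*=\omega(\rho+\kappa)$ and $F_*=q^{n(1-\omega_*)}$, so that $F_n(\lambda_i)\ge F_*$ for $i\le p$. The ratio $q^n/F_*\le q^{n_0\omega_*}$ is as small as we wish when $n_0$ is large. We work on the event $\eta\le c_1F_*$, with $c_1$ small. By (B.1), its complement has probability at most $CN^{-\omega_*}$. The constants in the next step do not depend on $n_0$ or $c_1$.

***ii) The selected subspace.*** We have $V'V=I+O(\eta)$ and $\hat\Gamma[F_n]V=\hat\Gamma(0)V\Theta$, with $\Theta$ diagonal. For a unit vector $v$ in the range of $B$, (2.1) gives:

$$v'\hat\Gamma[F_n]v\ge(1-\delta_0^2)F_*-2q^n-\eta.$$

By the min-max principle, the diagonal entries of $\Theta$ are at least $cF_*$.

Let $P^\perp$ be the projection on the orthogonal complement of the range of $B$. Applying it to $\hat\Gamma(0)V=\hat\Gamma[F_n]V\Theta^{-1}$, we get:

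$$\|P^\perp V\|\le C\,\frac{q^n\|W^{1/2}V\|+\eta}{F_*}.$$

We also have $\|W^{1/2}V\|\le C\delta+\|P^\perp V\|$. Therefore $\|P^\perp V\|\le C(q^n\delta+\eta)/F_*$, which is small. It follows that $B'V$ has a bounded inverse and that $\|W^{1/2}V\|\le C(\delta+\eta/F_*)$. Since $q^n\delta^2\le\eta$ and $q^n\eta/F_*^2\le1$, we obtain $q^n\|W^{1/2}V\|^2\le C\eta$. Then (2.1) gives:

$$V'\hat\Gamma[z^kF_n]V=(B'V)'\Lambda^kF_n(\Lambda)(B'V)+O(\eta),\qquad k=0,1.$$

***iii) The roots.*** We remove the factors $B'V$ and divide row $i$ by $F_n(\lambda_i)$. The equation becomes $\det(\Lambda+E_1-\lambda(I+E_0))=0$, where row $i$ of $E_0$ and of $E_1$ is $O(\eta/F_n(\lambda_i))$. Its roots are the eigenvalues of:

$$\Lambda+(E_1-\Lambda E_0)(I+E_0)^{-1}.$$

The $i$-th Gershgorin disc of this matrix lies within $C\eta/F_n(\lambda_i)$ of $\lambda_i$. For small $c_1$ these discs are disjoint, by A.1. Hence:

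$$|\hat\lambda_i^R-\lambda_i|\le C\eta/F_n(\lambda_i)\le C\sqrt N\eta\;r_N(\lambda_i,\delta),$$

by Proposition 2.1 and (B.1). Chebyshev's inequality concludes. ■

### B.3 Proof of Theorem 3.3 i)

We use an annihilating polynomial, as in Prony's method. Write $\gamma(\ell)=\operatorname{tr}\Gamma(\ell)=\int x^\ell d\mu(x)$. The positive measure $\mu$ is carried by the eigenvalues of $T$. Its total mass is at most $\sqrt K$, and its mass at each $\lambda_i$, $i\le p$, is at least $(1-\delta_0^2)/K$. The squared eigenvalues of $T$ sum to at most $\iint f^2\,d\pi\,d\pi\le L$.

Choose a sequence of processes of $\mathcal B(\delta)$ whose vectors $(\gamma(\ell))_{\ell\le\log N}$ are dense among those of the class. Select the first whose vector is within $2N^{-1/2}\log N$ of $(\operatorname{tr}\hat\Gamma(\ell))_{\ell\le\log N}$ in the maximum norm. Let $\hat\lambda_i^B$ be its canonical correlations, and set them to zero if there is no such process.

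By Lemma A.1, with probability at least $1-C/\log N$, a process is selected and its moments are within $3N^{-1/2}\log N$ of the true ones. We work on this event.

Put $s=\log\log N/\sqrt{\log N}$ and $k=\lceil\log N/(2\log(1/s))\rceil$. Then $s^k\le N^{-1/2}$ and $k\sim k_N$. List the eigenvalues of modulus larger than $s$ of both processes, and remove the entry $\lambda_i$ of the true process. This leaves numbers $\theta_1,\dots,\theta_J$, with $J\le2L/s^2=o(k_N)$.

The polynomial $F(z)=z^k\prod_j(z-\theta_j)$ has degree at most $\log N$. The moduli of its coefficients sum to at most $2^J$, and $|F|\le2^JN^{-1/2}$ on $[-s,s]$. Integrating $F$ against the two measures and subtracting, we get:

$$|F(\lambda_i)|\le C\,2^JN^{-1/2}\log N.$$

On the other hand, A.1 gives $|F(\lambda_i)|\ge\lambda_i^k(\kappa/2)^J\min_{j\le p}|\lambda_i-\hat\lambda_j^B|$. Thus this minimum is at most $N^{-1/2}\lambda_i^{-(1+o(1))k_N}$, uniformly on the class. The bound tends to zero for every $i\leq p$, and both lists are ordered and $\kappa$-separated. The minimum is therefore attained at $j=i$. ■

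## C Lower Bounds

### C.1 Hiding a component of the state

Let $y$ be a measurable function on $\mathcal X$. Let $U_1,U_2,\dots$ be functions on $\mathcal X$ which, under $\pi$, are independent of $y$ and i.i.d. with law $\nu$. Consider two stationary Markov processes $(Y_t,U_t)$ whose common marginal is the law of $(y,U_1)$, and whose dependence ratios are $f^+$ and $f^-$. We call $(Y_1,\dots,Y_N)$ the visible path. For each $k$, the ratio

$$f_k^\pm(x,x')=f^\pm\big(y(x),U_k(x);\,y(x'),U_k(x')\big)$$

defines a Markov process on $\mathcal X$ with marginal $\pi$, which we call a copy of $f^\pm$. Its operator coincides with that of $f^\pm$ on the functions of $(y,U_k)$, and vanishes on their orthogonal complement.

**Lemma C.1 :** *Let $\lambda^\pm$ be the $i$-th canonical correlations of $f^\pm$. Suppose that the Kullback divergence between the laws of the two visible paths is at most $1/8$. Then, for every estimator, one of the copies satisfies $P(|\tilde\lambda-\lambda_i|\ge|\lambda^+-\lambda^-|/2)\ge1/4$.*

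**Proof.** With respect to $\pi^{\otimes N}$, the $k$-th copy has density $\prod_tf_k^\pm(x_t,x_{t+1})$. Given $y(x_1),\dots,y(x_N)$, these densities are i.i.d. in $k$, and their conditional mean is the density of the visible path. By the conditional law of large numbers and dominated convergence, their averages over $k$ converge to it in $L^1$.

By Pinsker's inequality, the visible laws are at total variation distance at most $1/4$. Two sufficiently long mixtures of copies are thus at distance at most $1/2$, and Le Cam's two-point argument applies. ■

***i) Discretization of the reference.*** Let $y(x)$ be the dyadic cube of a given size containing $x$. Since $\pi$ has no atoms, a sequence $(U_k)$ exists for each of the laws $\nu$ used below.

We replace $f^0$ by its averages over the products of cubes. This preserves its bounds, and compresses its operator to the functions of $y$. The compressions converge in norm as the cubes shrink, and the min-max principle keeps the non-leading eigenvalues in $\mathcal I$. For small enough cubes, the sieve error is at most $3\delta/4$, and the strict inequalities of A.4 keep half of their margins.

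From now on, $f^0(y,y')$ denotes this discretized reference and $(\lambda,\varphi)$ its $i$-th eigenpair. Note that $|\varphi|\le\sup f^0/\lambda$.

***ii) The parametric term.*** Let $t=\tau N^{-1/2}$. For small $\tau$, the ratio $f^0+t\varphi(y)\varphi(y')$ defines a process of $\mathcal R(\delta)$ whose $i$-th correlation is $\lambda+t$. Its Kullback divergence from the reference is at most $CNt^2\le1/8$. This gives the lower bound $cN^{-1/2}$ on both classes.

***iii) Proof of Theorem 3.2 i).*** Let $\nu$ be uniform on $\{-1,1\}$, let $\beta=c\delta$ with $c$ small, and put:

$$f^-=f^0(y,y'),\qquad f^+=f^0(y,y')+\beta u\varphi(y').$$

The ratio $f^+$ is positive, is bounded by $L$, and has the required marginals. Its operator sends $\varphi$ to $\lambda\varphi+\beta u$, and agrees with that of $f^-$ on the orthogonal complement of $\varphi$. Only the $i$-th correlation and the $i$-th lagged variate are modified. The correlation becomes $\sqrt{\lambda^2+\beta^2}$, and the sieve error is at most $3\delta/4+\beta/\lambda\le\delta$. The copies thus belong to $\mathcal M(\delta)$.

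Each hidden sign appears in at most one factor of the likelihood, and linearly. Hence the two visible laws are equal, and Lemma C.1 gives the lower bound $c\delta^2$. Together with ii), this proves the result. ■

### C.2 A finite dimensional perturbation

Let $x_1,\dots,x_n\in(a,\rho]$, and let $b^+,b^-\in\mathbf R^n$ satisfy:

$$|b^\pm|\le\beta\le\kappa,\qquad\sum_j\frac{(b_j^\pm)^2}{x_j-a}\le\kappa.\tag{C.1}$$

For $\lambda\ge\rho+\kappa$, we define:

$$A^\pm=\begin{pmatrix}\lambda&(b^\pm)'\\ b^\pm&\operatorname{diag}(x_j)\end{pmatrix},\qquad\Sigma^\pm(z)=\sum_j\frac{(b_j^\pm)^2}{z-x_j},\qquad D=\Sigma^+-\Sigma^-.$$

**Lemma C.2 :** *The largest eigenvalue $\lambda^\pm$ of $A^\pm$ belongs to $[\lambda,\lambda+\beta^2/\kappa]$, and the others belong to $\mathcal I$. The last $n$ coordinates of the leading unit eigenvector have norm at most $\beta/\kappa$. Moreover:*
$$|\lambda^+-\lambda^-|\ge\tfrac12\max\big(|D(\lambda^+)|,|D(\lambda^-)|\big).$$

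**Proof.** The other eigenvalues are at most $\rho$ by interlacing. They are at least $a$, because the Schur complement of the lower block of $A^\pm-aI$ is nonnegative by (C.1).

The largest eigenvalue is at least $\lambda$. It solves $z-\lambda-\Sigma^\pm(z)=0$, with eigenvector $(1,(b_j^\pm/(z-x_j))_j)$. This gives the bounds on $\lambda^\pm$ and on the eigenvector.

On $[\lambda,\infty)$, the function $z-\lambda-\Sigma^-(z)$ has derivative in $[1,2]$. It vanishes at $\lambda^-$ and equals $D(\lambda^+)$ at $\lambda^+$. Exchanging the signs completes the proof. ■

### C.3 Realization by reversible processes

Let $h(u,u')\ge1-\rho$ be the bounded dependence ratio of a reversible process with marginal $\nu$. We assume that its eigenvalues on zero-mean functions belong to $\mathcal I$. Let $e_1,\dots,e_n$ be orthonormal zero-mean eigenfunctions, with eigenvalues $x_1,\dots,x_n$. With $v^\pm=\sum_jb_j^\pm e_j$, we put:

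$$f^\pm(y,u;y',u')=f^0(y,y')\,h(u,u')+v^\pm(u)\varphi(y')+\varphi(y)v^\pm(u').\tag{C.2}$$

Let $\mathcal C_N$ be the circle $|z|=e^{-1/\log N}$.

**Lemma C.3 :** *There is a constant $c_0>0$ such that, if (C.1) holds with $\beta\le c_0\delta$ and if $\sup|v^\pm|\le c_0$, then:*

*i) the copies of $f^\pm$ belong to $\mathcal R(\delta)$, and their $i$-th correlation is $\lambda^\pm$;*

*ii) if moreover $\beta\le1/\log N$ and $N$ is large, the Kullback divergence between the visible laws is at most $CN\sup_{\mathcal C_N}|D|^2$.*

*The constants do not depend on $n$ or $h$.*

**Proof of i).** For small $c_0$, the function (C.2) is positive and symmetric, and it integrates to one in each argument. Its operator preserves $\operatorname{span}(\varphi,e_1,\dots,e_n)$, where its matrix is $A^\pm$.

On the orthogonal complement, it is the tensor product of the operators of $f^0$ and $h$. The product of a point of $\mathcal I$ and a point of $[a,1]$ belongs to $\mathcal I$. Thus the only eigenvalues outside $\mathcal I$ are $1$, $\lambda^\pm$ and the other $p-1$ leading eigenvalues of the reference. By Lemma C.2, the gaps required by A.1 hold, and the sieve error is at most $3\delta/4+\beta/\kappa\le\delta$.

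**Proof of ii).** We first compute the visible likelihood, omitting the sign. Introduce the bounded variables:

$$\epsilon_t=\frac{\varphi(Y_{t+1})}{f^0(Y_t,Y_{t+1})},\qquad\bar\epsilon_t=\frac{\varphi(Y_t)}{f^0(Y_t,Y_{t+1})}.$$

Suppose that the density of $U_t$ given $Y_1,\dots,Y_t$ is $1+\sum_j\zeta_{j,t}e_j$, which holds for $t=1$ with $\zeta_{j,1}=0$. Put $M_t=\sum_jb_j\zeta_{j,t}$. By (C.2), the conditional density of $(Y_{t+1},U_{t+1})$ is:

$$f^0(Y_t,Y_{t+1})\Big[1+M_t\epsilon_t+\sum_j(x_j\zeta_{j,t}+b_j\bar\epsilon_t)\,e_j(U_{t+1})\Big].$$

Hence $Y_{t+1}$ has conditional density $f^0\,(1+M_t\epsilon_t)$. The supposed form persists, with

$$\zeta_{j,t+1}=\frac{x_j\zeta_{j,t}+b_j\bar\epsilon_t}{1+M_t\epsilon_t}.$$

Writing $m_\ell=\sum_jb_j^2x_j^\ell$ and iterating, we obtain:

$$M_t=\sum_{\ell=0}^{t-2}m_\ell\,\bar\epsilon_{t-1-\ell}\,Z_{t,\ell},\qquad Z_{t,\ell}=\prod_{k=t-1-\ell}^{t-1}(1+M_k\epsilon_k)^{-1}.\tag{C.3}$$

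We have $|m_\ell|\le\beta^2\rho^\ell$. For small $\beta$, induction on $t$ gives $|M_t|\le2\beta^2\sup|\bar\epsilon|/(1-\rho)$. Therefore $|\log Z_{t,\ell}|\le C(\ell+1)\beta^2$, and:

$$|Z_{t,\ell}^+-Z_{t,\ell}^-|\le Ce^{C(\ell+1)\beta^2}\sum_{k=t-1-\ell}^{t-1}|M_k^+-M_k^-|.\tag{C.4}$$

Put $\Delta_\ell=m_\ell^+-m_\ell^-$ and $\Delta=\sup_{\mathcal C_N}|D|$. Since $D(z)=\sum_\ell\Delta_\ell z^{-\ell-1}$, Parseval's identity gives $\sum_\ell\Delta_\ell^2e^{2\ell/\log N}\le\Delta^2$. By (C.3):

$$M_t^+-M_t^-=\sum_\ell\Delta_\ell\bar\epsilon_{t-1-\ell}+\sum_\ell\Delta_\ell\bar\epsilon_{t-1-\ell}(Z_{t,\ell}^+-1)+\sum_\ell m_\ell^-\bar\epsilon_{t-1-\ell}(Z_{t,\ell}^+-Z_{t,\ell}^-).$$

We bound the three sums in $L^2$, under the law given by $f^+$.

*First sum.* Integrating (C.2) in $u,u'$ shows that $(Y_t,Y_{t+1})$ has dependence ratio $f^0$. Hence $\bar\epsilon_t$ has zero mean. By part i), its autocovariance at lag $k$ is at most $C(1-\kappa)^k$ in modulus. The norm of the sum is thus at most $C\Delta$.

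*Second sum.* Since $\beta\le1/\log N$, the Cauchy-Schwarz inequality bounds it, for large $N$, by:

$$C\beta^2\Delta\Big(\sum_\ell(\ell+1)^2e^{-\ell/\log N}\Big)^{1/2}\le C\beta^2(\log N)^{3/2}\Delta\le C\Delta.$$

*Third sum.* By (C.4) and the geometric decay of $m_\ell^-$, its norm is at most $C\beta^2\max_{k<t}\|M_k^+-M_k^-\|_2$.

For large $N$, the last coefficient is below $1/2$. Hence $\|M_t^+-M_t^-\|_2\le C\Delta$ for all $t$. The Kullback divergence between the conditional densities $f^0(1+M_t^\pm\epsilon_t)$ is at most $C(M_t^+-M_t^-)^2$. The chain rule concludes. ■

***Proof of Remark 3.2.*** Take $h=1$, $n=1$, $x_1=0$, a random sign $e_1$, $b^-=0$ and $b^+=c\delta$. Condition (C.1) holds for small $c$, since $a<0$. Lemmas C.2 and C.3 i) give processes of $\mathcal R(\delta)$ whose correlations differ by at least a constant times $\delta^2$. The visible pairs have the same law, and the proof of Lemma C.1 applies equally to independent pairs. The parametric term is obtained as before. ■

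### C.4 Proof of Theorem 3.2 ii)

Let $\beta=c_0\min(\delta,1/\log N)$, where we may assume $c_0\le\kappa$. Since $r_N(\cdot,\beta)\ge(\beta/\delta)^2r_N(\cdot,\delta)$, it suffices to prove the lower bound $c\,r_N(\lambda_i,\beta)$. If $\beta^2\sqrt N<1$, this is the parametric bound of Appendix C.1. We now assume $\beta^2\sqrt N\ge1$.

***i) The weights.*** Let $x_j$ be the zeros of $F_n$. Let $w_j$ be the residues at these points of

$$R(z)=c_2\,q^n\,\frac{z-a}{F_n(z)}.$$

By Proposition 2.1 iii), we can fix $c_2>0$ so that $|w_j|\le(x_j-a)/(2n)\le1/n$ for all $n$. For $\rho+\kappa\le|z|\le1$, the residue theorem gives:

$$S(z):=\sum_j\frac{w_j}{z-x_j}=R(z)-\frac1{2\pi i}\oint_{|\zeta|=\rho^{-1/2}}\frac{R(\zeta)}{\zeta-z}\,d\zeta.$$

On the contour we have $\omega\ge1+c$, so the integral is $O(q^{n(1+c)})$. By Proposition 2.1 ii), $|R(z)|$ is of exact order $q^{n\omega(z)}$, and $\omega(z)\le1$. Hence there is a constant $n_1$ such that:

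$$c\,q^{n\omega(z)}\le|S(z)|\le C\,q^{n\omega(z)},\qquad\rho+\kappa\le|z|\le1,\quad n\ge n_1.\tag{C.5}$$

We put $(b_j^\pm)^2=\beta^2\max(\pm w_j,0)$. Then (C.1) holds and $D=\beta^2S$.

***ii) The hidden process.*** Let $\nu$ be uniform on the pairs $u=(k,s)\in\{1,\dots,n\}\times\{-1,1\}$, and let:

$$h(u,u')=1-\rho+n\,\mathbf 1_{k=k'}(\rho+x_kss'),\qquad e_j(u)=\sqrt n\,s\,\mathbf 1_{k=j}.$$

Since $|x_k|\le\rho$, we have $h\ge1-\rho$. The eigenvalue is $\rho$ on the zero-mean functions of $k$, and $x_j$ on $e_j$. Moreover $|v^\pm|\le\beta$, so Lemma C.3 applies.

***iii) The degree.*** Let $n$ be the smallest integer $n\ge n_1$ with $\beta^2q^n\le\tau N^{-1/2}$, where $\tau\in(0,1)$. For large $N$, we have $n\le C\log N$, with $C$ independent of $\tau$. On $\mathcal C_N$ we have $\omega\ge1-C/\log N$. Thus (C.5) gives $\sup_{\mathcal C_N}|D|\le C\tau N^{-1/2}$. We fix $\tau$ so that the divergence in Lemma C.3 is at most $1/8$.

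The minimality of $n$ and the inequality $\beta^2\sqrt N\ge1$ imply $q^n\ge c/(\beta^2\sqrt N)$. By Lemma C.2 and (C.5), for both signs:

$$|\lambda^+-\lambda^-|\ge c\,\beta^2q^{n\omega(\lambda^\pm)}\ge c\,r_N(\lambda^\pm,\beta).\tag{C.6}$$

Lemma C.1 concludes. ■

### C.5 Proof of Theorem 3.3 ii)

We use the following result of [12, Salem-Zygmund (1954)]. For real numbers $t_1,\dots,t_n$, $n\ge2$, there are signs such that

$$\sup_u\Big|\sum_j\pm t_j\cos2\pi ju\Big|\le C\Big(\log n\sum_jt_j^2\Big)^{1/2},$$

with $C$ universal.

***i) The hidden process.*** Take $t_j=js$, with $s=n^{-3/2}/\log n$, and let $x_j=\pm t_j$ with these signs. Let $\nu$ be uniform on $[0,1]$, and put:

$$h(u,u')=1+2\sum_{j=1}^nx_j\cos2\pi j(u-u'),\qquad e_j(u)=\sqrt2\cos2\pi ju.$$

As $n\to\infty$, we have $\sup|h-1|\to0$ and $\max|x_j|\to0$.

***ii) The weights.*** Let $P(z)=\prod_j(z-x_j)$, $\sigma_n=(n-1)!\,(s/2)^{n-1}$ and $w_j=\sigma_n/P'(x_j)$. Since $|x_j-x_k|\ge s|j-k|$, we have $|P'(x_j)|\ge s^{n-1}(j-1)!\,(n-j)!$. The binomial formula gives $\sum|w_j|\le1$. Moreover:

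$$\sum_j\frac{w_j}{z-x_j}=\frac{\sigma_n}{P(z)},\qquad\log\sigma_n\sim-\tfrac12n\log n,\qquad|P(z)|=|z|^ne^{o(n)},$$

the last relation holding uniformly for $|z|\ge\rho$.

Put $\beta=1/\log N$, and let $n$ be the largest integer with $\beta^2\sigma_n\ge N^{-1/2}$. Then $n\sim k_N$. For $\tau\in(0,1)$, define $t\le\beta^2$ by:

$$t\sigma_n=\tau N^{-1/2}\min\Big(1,\min_{\mathcal C_N}|P|\Big)=N^{-1/2}e^{o(n)},$$

and let $(b_j^\pm)^2=t\max(\pm w_j,0)$.

***iii) Conclusion.*** Recall that $a=-\rho$ and that $\delta$ is fixed. For large $N$, condition (C.1) holds, $\beta\le c_0\delta$, and $|v^\pm|\le\sqrt{2n}\,\beta\to0$. Thus Lemma C.3 applies. Since $\sup|f^\pm-f^0|\to0$, the copies belong to $\mathcal B(\delta)$.

We have $D=t\sigma_n/P$, so $\sup_{\mathcal C_N}|D|\le\tau N^{-1/2}$. The divergence is therefore at most $1/8$ for small $\tau$. By Lemma C.2, for both signs:

$$|\lambda^+-\lambda^-|\ge N^{-1/2}(\lambda^\pm)^{-n}e^{o(n)}.$$

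Since $\lambda^\pm\le1-\kappa$, Lemma C.1 gives the result. ■

### C.6 Proof of Theorem 4.1

Fix $\lambda$ strictly between $\rho+\kappa$ and $\min(1-\kappa,\sqrt\rho)$. Let $\pi$ be uniform, $y=g$, and $\beta=c\delta$ with $c$ small. If $\beta^2\sqrt N<1$, it suffices to compare two standardized gaussian AR(1) processes for $y$, with coefficients $\lambda$ and $\lambda+\tau N^{-1/2}$. Their divergence is at most $C\tau^2$.

Otherwise, choose $n$, $x_j$ and $b^\pm$ as in steps i) and iii) of Appendix C.4, with the present $\beta$. The inequalities (C.5) and (C.6) did not use the bound $\beta\le1/\log N$, so they remain valid.

Let $(Y_t,U_t)\in\mathbf R^{1+n}$ be the gaussian VAR(1) process with matrix $A^\pm$ and standard normal marginal. The functions $U_k$ are built from the second coordinate of $x$. The process is reversible, since $A^\pm$ is symmetric.

By Mehler's formula, the eigenvalues of its operator are the products of eigenvalues of $A^\pm$. For small $c$, we have $\lambda^\pm\le\min(1-\kappa,\sqrt\rho)$. Hence all nonempty products other than $\lambda^\pm$ belong to $\mathcal I$. The first variate is linear, and its sieve error is at most $\beta/\kappa\le\delta$. The copies thus belong to $\mathcal R(\delta)$.

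Up to the factor $2\pi$, the spectral density of $(Y_t)$ at $|z|=1$ is:

$$2\operatorname{Re}\frac{z}{z-\lambda-\Sigma^\pm(z)}-1.$$

Since $\|A^\pm\|\le1-\kappa$, this density is at least $\kappa/2$, and the denominator has modulus at least $\kappa$. By (C.5), the two densities differ by at most $C\beta^2q^n\le C\tau N^{-1/2}$.

The covariance matrices of the two visible paths therefore have eigenvalues at least $\kappa/2$, and their difference has Frobenius norm at most $C\tau$. For small $\tau$, the Kullback divergence between these gaussian laws is at most $C\tau^2\le1/8$. The result follows from (C.6) and Lemma C.1. ■
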